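\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}[prop]{Definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\tM}{\tilde{M}}
\newcommand{\ep}{\varepsilon}
\newcommand{\fs}{f_{\diamond}}
\newcommand{\B}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\supp}{\operatorname{supp}}

\title{\bf A short proof of asymptotic distribution generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction under interventions in a structural causal model with
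hidden confounders. Christiansen, Pfister, Jakobsen, Gnecco and Peters showed
that their estimator, the NILE, attains the minimax risk as the sample size
grows. The NILE selects a penalty parameter by a hypothesis test, and their
proof analyzes this selection separately for confounded and unconfounded
models. We give a short proof that covers both cases at once and does not
study the size of the penalty. One inequality confines the whole solution path
to a fixed ball, and within that ball the test rejects all parameters away
from the causal one. We obtain the full result, and we no longer need the test
statistic to be monotone or continuous. We also give a brief derivation of the
accompanying identification results.
\end{abstract}

\section{Introduction}\label{sec:intro}

Regression models are often applied to data that were generated differently
from the data used to fit them. To obtain guarantees in this situation, one
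can specify a family of test distributions and look for a predictor whose
largest risk over the family is as small as possible. Christiansen et
al.~\cite{CPJGP} generate this family by intervening in a structural causal
model. They give conditions under which minimax predictors are determined by
the training distribution, and they construct an estimator, the NILE, that
learns such a predictor from a sample. Their theory culminates in an
asymptotic generalization guarantee \cite[Proposition~5.1]{CPJGP}: in every
model compatible with the training distribution, the worst-case risk of the
NILE converges in probability to the minimax risk.

The NILE minimizes the sum of a least squares loss, $\lambda$ times a
two-stage least squares (TSLS) loss, and a roughness penalty. It uses the
smallest $\lambda$ whose fit is accepted by a test. The difficulty is that the
test is only assumed to have power on compact sets, whereas the parameter
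space is $\R^k$ and the selected $\lambda$ is random and may be arbitrarily
large. The proof in \cite[Appendix~E]{CPJGP} distinguishes two cases. Under
confounding, it computes the limit of the estimator for each fixed $\lambda$,
shows that this limit is biased, uses monotonicity of the test statistic to
deduce that the selected $\lambda$ diverges, and then derives the limit of the
estimator along diverging penalties. Without confounding, $\lambda$ need not
diverge. A second argument then shows that the TSLS loss decreases along the
solution path, and transfers consistency from the least squares estimator.

In this work, we replace both arguments by one observation. Let $\ell_\lambda$
be the objective, $\hat\theta_\lambda$ its minimizer and $\B{Y}$ the vector of
responses. The TSLS loss never exceeds the least squares loss, so
\[
(1+\lambda)\cdot(\text{TSLS loss of }\hat\theta_\lambda)
\;\le\;\ell_\lambda(\hat\theta_\lambda)\;\le\;\ell_\lambda(0)
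\;\le\;(1+\lambda)\norm{\B{Y}}^2 .
\]
The factor $1+\lambda$ cancels. Under the usual rank condition, the entire
path $(\hat\theta_\lambda)_{\lambda\ge0}$ therefore lies in one deterministic
ball with probability tending to one. Power on compact sets then forces every
accepted point of the path to be close to the causal parameter.

\subsection{Further related work}

The objective of the NILE is a spline version of those of K-class estimators
\cite{Theil} and anchor regression \cite{anchor}. Selecting $\lambda$ by a
test is the idea behind the PULSE of Jakobsen and Peters \cite{PULSE}, who
prove consistency in linear models for statistics of Anderson--Rubin type. For
the Anderson--Rubin test, it is known when the acceptance region is bounded
(see, e.g., \cite{LB}). Under the assumptions considered here it may be
unbounded, which is why we bound the path instead. For a different
instrumental variable estimator, Saengkyongam et al.~\cite{HSICX} obtain
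consistency by assuming a compact parameter space. We know of no proof of the
NILE guarantee other than that of \cite{CPJGP}, a paper which also forms
Chapter~3 of the thesis \cite{thesis}.

Our tools are classical. Confining an estimator to a compact set before
arguing on that set is the pattern of Wald's consistency proof \cite{Wald};
see also \cite[Section~5.2]{vdV}. Comparing a penalized objective with its
value at zero is a standard way to bound its minimizer, for example for
support vector machines \cite{SC}. What we add is that, for the NILE, this
comparison is uniform in $\lambda$ and makes an analysis of the selected
penalty unnecessary. Minimax optimality of the causal function is known
\cite{Rojas,CPJGP}, and we include its short proof. The idea of recovering the
noise terms from the observed variables, used in
Section~\ref{sec:population}, is taken from \cite{CPJGP} and is related to
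control function methods \cite{BCF}.

\subsection{Contribution and structure}

Our main contribution is a short proof of the asymptotic generalization
guarantee, under a subset of the original assumptions
(Proposition~\ref{prop:main} in Section~\ref{sec:learning}).
Section~\ref{sec:framework} recalls the setting, and Section~\ref{sec:minimax}
contains the one risk bound that we need. In Section~\ref{sec:population}, we
derive the sufficient conditions for distribution generalization of
\cite{CPJGP} from a single statement; the main result does not depend on that
section. The proofs are collected in Appendix~\ref{app:proofs}. They do not
invoke any result of \cite{CPJGP} or \cite{PULSE}, and the only limit theorem
they use is the law of large numbers.

\section{Framework}\label{sec:framework}

We work in the setting of \cite{CPJGP}. Throughout, $\norm{\cdot}$ without a
subscript is the Euclidean norm.

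\subsection{Model}

Fix a model class
$\MM=\FF\times\mathcal{G}\times\mathcal{H}_1\times\mathcal{H}_2\times\mathcal{Q}$,
built from four classes of measurable functions and a class of noise
distributions. A model $M=(f,g,h_1,h_2,Q)\in\MM$ generates exogenous variables
$A$, hidden variables $H$, covariates $X\in\R^d$ and a response $Y\in\R$ by
\[
A:=\ep_A,\qquad H:=\ep_H,\qquad X:=g(A)+\xi_X,\qquad Y:=f(X)+\xi_Y,
\]
where $\xi_X:=h_2(H,\ep_X)$ and $\xi_Y:=h_1(H,\ep_Y)$ have mean zero, and the
four noise terms $(\ep_X,\ep_Y,\ep_A,\ep_H)\sim Q$ are jointly independent. We
call $f$ the causal function. The law $\P_M$ of the observed variables
$(X,Y,A)$ has finite second moments. We take $\sigma_M^2:=\E_M[\xi_Y^2]$ to be
finite; in Section~\ref{sec:learning} this is automatic, because $f(X)$ is
bounded there. We write $\tM\sim M$ if $\tM=(\tilde f,\tilde g,\dots)\in\MM$
and $\P_{\tM}=\P_M$.

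\subsection{Interventions}

An intervention $i$ turns each model $M$ into a model $M(i)$ by replacing the
assignment of either $X$ or $A$ with
\[
X:=\psi^i(g,h_2,A,H,\ep_X,I^i)\qquad\text{or}\qquad A:=\psi^i(I^i,\ep_A),
\]
respectively. Here, $I^i$ is independent of the noise terms, and neither its
law nor the map $\psi^i$ depends on the model. In particular, $\xi_Y$ is the
same in $M$ and $M(i)$. The intervention is \emph{confounding-removing} if $X$
and $H$ are independent under $M(i)$ for every $M\in\MM$. An intervention on
$X$ is \emph{confounding-preserving} if it has the form
$X:=\varphi^i(A,g(A),\xi_X,I^i)$ for a fixed map $\varphi^i$.

Let $\II$ be a non-empty set of interventions. We write $\supp(Z)$ for the
support of an observed variable $Z$ under $\P_M$, and $\supp^M_\II(Z)$ for the
union of its supports under $M(i)$, $i\in\II$.

\subsection{Distribution generalization}

For a real-valued function $Z$ of the variables in the model, let
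\[
\norm{Z}_{M,\II}:=\sup_{i\in\II}\big(\E_{M(i)}[Z^2]\big)^{1/2}\in[0,\infty].
\]
As a supremum of $L^2$-norms, this satisfies the triangle inequality. The
worst-case risk of a predictor $u\in\FF$ is $\norm{Y-u(X)}_{M,\II}^2$, and its
excess over the minimax risk is
\[
\EE_M(u):=\norm{Y-u(X)}^2_{M,\II}
-\inf_{\fs\in\FF}\norm{Y-\fs(X)}^2_{M,\II}\;\ge\;0.
\]
The infimum is at most $\sigma_M^2$, as the choice $\fs=f$ shows.

\begin{defi}[Distribution generalization]
The pair $(\P_M,\MM)$ \emph{admits generalization to} $\II$ if, for each
$\ep>0$, some $f^*\in\FF$ satisfies $\EE_{\tM}(f^*)\le\ep$ for all
$\tM\sim M$.
\end{defi}

\section{Excess risk and the causal function}\label{sec:minimax}

Once the confounding is removed, no predictor improves on the causal function
(cf.\ \cite[Proposition~3.1]{CPJGP}). It is then enough to control the
distance to that function.

\begin{prop}[Excess risk under confounding-removing interventions]
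\label{prop:risk}
Suppose that $\II$ contains a confounding-removing intervention. Let $M\in\MM$
have causal function $f$, let $u\in\FF$ and put
$\Delta:=\norm{u(X)-f(X)}_{M,\II}$. Then
\[
\EE_M(u)\le\Delta^2+2\sigma_M\Delta .
\]
\end{prop}

\section{Generalization from the observational distribution}
\label{sec:population}

Fix a true model $M$, and suppose for now that $\P_M$ is known. The sufficient
conditions of \cite{CPJGP} involve three assumptions.

\begin{ass}[Identifiability of $f$]\label{ass:f}
If $\tM\sim M$, then $\tilde f=f$ on $\supp(X)$.
\end{ass}

\begin{ass}[Extrapolation]\label{ass:extra}
Two functions in $\FF$ that agree on $\supp(X)$ are equal.
\end{ass}

\begin{ass}[Identifiability of $g$]\label{ass:g}
If $\tM\sim M$, then $\tilde g=g$ on $\supp(A)\cup\supp^M_\II(A)$.
\end{ass}

The next statement treats exact and approximate generalization together. The
cost of not knowing the true model is governed by how much the candidate
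causal functions differ on the test distributions.

\begin{prop}[Exact and approximate generalization]\label{prop:pop}
Let Assumption~\ref{ass:f} hold, let $\tM\sim M$ and put
$D:=\norm{\tilde f(X)-f(X)}_{\tM,\II}$.
\begin{enumerate}
\item[(i)] If $\II$ contains a confounding-removing intervention, then
$\EE_{\tM}(f)\le D^2+2\sigma_MD$.
\item[(ii)] Suppose that $\II$ consists of confounding-preserving
interventions on $X$, or that it consists of interventions on $A$ and
Assumption~\ref{ass:g} holds. Then every $f^*\in\FF$ with $\EE_M(f^*)\le\ep$
satisfies $\EE_{\tM}(f^*)\le(\sqrt{\ep}+D)^2+4\sigma_MD$.
\end{enumerate}
In both cases, $(\P_M,\MM)$ admits generalization to $\II$ if
Assumption~\ref{ass:extra} holds, or if
$\supp^{\tM}_\II(X)\subseteq\supp(X)$ for all $\tM\sim M$. In case (ii), it
suffices to check this inclusion for $\tM=M$.
\end{prop}

This gives the generalization statements of
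\cite[Propositions~4.3, 4.4 and~4.8]{CPJGP}, with the support condition read
as in Remark~\ref{rem:support} below. It also gives explicit extrapolation
bounds. Suppose, in case~(ii), that all functions in $\FF$ are
$\kappa$-Lipschitz and that $\supp^M_\II(X)$ lies within distance $\tau$ of
$\supp(X)$. Since $\tilde f-f$ vanishes on $\supp(X)$, we have
$D\le2\tau\kappa$, and hence
\[
\EE_{\tM}(f^*)\le
\ep+4\tau^2\kappa^2+8\tau\kappa\sigma_M+4\tau\kappa\sqrt{\ep}.
\]
The corresponding constants in \cite[Proposition~4.6]{CPJGP} are $12$, $32$
and $4\sqrt2$.

\begin{rem}[The support condition]\label{rem:support}
In \cite[Proposition~4.3]{CPJGP}, the support condition is written without
reference to a model, and the proof applies it to each $\tM\sim M$. In
case~(i), imposing it on $M$ alone would not suffice. Let $\FF$ be the
continuous functions on $\R$, and let $g=0$ and $\xi_Y=\ep_Y$ in all models,
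so that Assumption~\ref{ass:f} holds. Let $M$ have $f=0$ and $X=\ep_X$ uniform
on $[-1,1]$. Let $\II$ consist of the intervention $X:=\ep_X$, which is
confounding-removing and leaves $M$ unchanged. Now take $X=\ep_X/2$ with
$\ep_X$ uniform on $[-2,2]$, and causal function $\pm w$, where
$w(x)=\max(|x|-1,0)$. Both resulting models induce $\P_M$. The excess risks of
any $u\in\FF$ in these two models are $\E[(u(\ep_X)\mp w(\ep_X))^2]$, and
their sum is at least $2\E[w(\ep_X)^2]=1/3$.
\end{rem}

\section{Generalization from data}\label{sec:learning}

We now turn to the main result, in which only a sample from $\P_M$ is
available. In this section, $X$ and $A$ are real-valued.

\subsection{The estimator}

Let $B=(B_1,\dots,B_k)^\top$ be a B-spline basis on $[a,b]$. Extend it to a
map $\bar B$ on $\R$ by setting $\bar B(x):=B(a)+B'(a)(x-a)$ for $x<a$ and
$\bar B(x):=B(b)+B'(b)(x-b)$ for $x>b$. The function class is
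$\FF=\{f_\theta:=\bar B(\cdot)^\top\theta\,:\,\theta\in\R^k\}$. Since $\bar B$
is bounded on $[a,b]$ and affine on either side, there is an $L<\infty$ with
\begin{equation}\label{eq:growth}
\norm{\bar B(x)}\le L(1+|x|)\qquad\text{for all }x\in\R.
\end{equation}
The true model $M\in\MM$ has causal function $f_{\theta^0}$ and satisfies
$\supp(X)\subseteq(a,b)$.

A second fixed basis $C=(C_1,\dots,C_k)^\top$ provides the instruments $C(A)$.
Given $n$ i.i.d.\ observations $(X_j,Y_j,A_j)$ from $\P_M$, let $\B{Y}\in\R^n$
collect the responses, and let $\B{B},\B{C}\in\R^{n\times k}$ have rows
$B(X_j)^\top$ and $C(A_j)^\top$. The roughness matrices
$\B{K}:=\int B''(B'')^\top$ and $\B{M}:=\int C''(C'')^\top$ are positive
semidefinite and do not depend on $n$. Fix $\gamma,\delta\ge0$ and put
$\B{P}:=\B{C}(\B{C}^\top\B{C}+\delta\B{M})^{-1}\B{C}^\top$. For $\lambda\ge0$,
let $\hat\theta_\lambda$ minimize
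\[
\ell_\lambda(\theta):=\norm{\B{Y}-\B{B}\theta}^2
+\lambda\norm{\B{P}(\B{Y}-\B{B}\theta)}^2+\gamma\,\theta^\top\B{K}\theta
\]
over $\theta\in\R^k$. Finally, let $T_n(\theta)$ be a test statistic with a
fixed threshold $q(\alpha)$, and call $\theta$ \emph{accepted} if
$T_n(\theta)\le q(\alpha)$. The NILE with fixed hyperparameters, which is the
version analyzed in \cite{CPJGP}, is
\[
\hat f_n:=f_{\hat\theta_{\lambda_n^\star}},\qquad\text{where}\qquad
\lambda_n^\star:=\inf\{\lambda\ge0:\hat\theta_\lambda\text{ is accepted}\}.
\]
We will see that $\B{P}$ and all $\hat\theta_\lambda$ are uniquely defined
with probability tending to one. Any convention may be used on the remaining
event.\footnote{If $T_n$ is so irregular that the events below are not
measurable, ``with probability tending to one'' refers to inner probability.
The proof is unchanged.}

\subsection{Asymptotic generalization}

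We use the following conditions, labeled as in \cite{CPJGP}.
\begin{itemize}
\item[(B1)] $\sup_{i\in\II}\E_{\tM(i)}[X^2]<\infty$ for each $\tM\sim M$.
\item[(B2)] $\E_M[C(A)C(A)^\top]$ and $\E_M[C(A)B(X)^\top]$ are invertible.
\item[(C1)] $\P_M\big(\inf_{\theta\in S}T_n(\theta)\le q(\alpha)\big)\to0$ for
each compact $S\subseteq\R^k$ with $\theta^0\notin S$.
\item[(C2)] $\lambda_n^\star<\infty$ almost surely.
\end{itemize}

\begin{prop}[Asymptotic generalization]\label{prop:main}
Suppose that $\II$ consists of interventions on $X$ or $A$ and contains a
confounding-removing one. Under (B1), (B2), (C1) and (C2), we have
$\hat\theta_{\lambda_n^\star}\to\theta^0$ in probability. Moreover, for each
$\tM\sim M$ and each $\ep>0$,
\[
\P_M\Big(\Big|\sup_{i\in\II}\E_{\tM(i)}\big[(Y-\hat f_n(X))^2\big]
-\inf_{\fs\in\FF}\sup_{i\in\II}\E_{\tM(i)}\big[(Y-\fs(X))^2\big]\Big|
\le\ep\Big)\to1
\]
as $n\to\infty$, where $\hat f_n$ is held fixed inside the expectation.
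\end{prop}

Proposition~5.1 of \cite{CPJGP} reaches the same conclusion under three
further conditions. Two of them are redundant: a uniform bound on the
eigenvalues of $\E_{\tM(i)}[B(X)B(X)^\top]$, and full rank of
$\E_M[B(X)B(X)^\top]$. The third, called (C3) there, restricts the choice of
test. It asks that $\lambda\mapsto T_n(\hat\theta_\lambda)$ be weakly
decreasing and that $\theta\mapsto T_n(\theta)$ be continuous. Our proof needs
neither property.

\begin{rem}[Other ways of choosing the penalties]\label{rem:other}
The proof controls all accepted points of the path simultaneously, and its
bound on $\norm{\hat\theta_\lambda}$ does not involve $\gamma$.
Proposition~\ref{prop:main} therefore holds for any data-driven choice of
$\lambda,\gamma\in[0,\infty)$ whose fit is accepted with probability tending
to one. For example, a grid search or a bisection may be stopped at any
accepted value, however far it is from $\lambda_n^\star$.
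\end{rem}

\section{Discussion and future work}

The proof separates the roles of the ingredients of the NILE. The objective
keeps the estimate bounded, the test makes it consistent, and linear
extrapolation turns a parameter error into a bound on the worst-case risk.
None of these steps depends on whether the training data are confounded.

Like the original result, ours keeps the bases and $\delta$ fixed and takes
the power of the test as an assumption. The inequality that bounds the path is
deterministic and holds for every $k$, so it may also be useful for bases that
grow with $n$. This would require quantitative versions of (B2) and (C1).

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:risk}}

\begin{proof}
Let $i\in\II$ be confounding-removing. Under $M(i)$, the pair $(X,H)$ is a
function of $(\ep_X,\ep_A,\ep_H,I^i)$ and hence independent of $\ep_Y$. As $X$
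is also independent of $H$, it is independent of the centered variable
$\xi_Y=h_1(H,\ep_Y)$. Conditioning on $X$ gives, for all $\fs\in\FF$,
\[
\E_{M(i)}[(Y-\fs(X))^2]=\E_{M(i)}[(f(X)-\fs(X))^2]+\sigma_M^2\ge\sigma_M^2 .
\]
The minimax risk thus equals $\sigma_M^2$ and is attained by $f$. By the
triangle inequality, $\norm{Y-u(X)}_{M,\II}\le\sigma_M+\Delta$, and the claim
follows by squaring.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pop}}

\begin{proof}
By Assumption~\ref{ass:f}, we have $\xi_Y=Y-f(X)$ almost surely in both $M$
and $\tM$. Hence $\sigma_{\tM}=\sigma_M=:\sigma$, and (i) is
Proposition~\ref{prop:risk} applied to $\tM$ and $u=f$.

For (ii), note that $g(A)$ and $\tilde g(A)$ are both versions of
$\E_M[X\mid A]$. In both models, $(\ep_A,\xi_X,\xi_Y)$ is therefore almost
surely equal to $(A,X-g(A),Y-f(X))$, so it has the same law in both. The same
is true of $(\ep_A,\xi_X,\xi_Y,I^i)$, because $I^i$ is independent of the
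noise. Under $M(i)$,
\[
X=\varphi^i(\ep_A,g(\ep_A),\xi_X,I^i)\qquad\text{or}\qquad
X=g(\psi^i(I^i,\ep_A))+\xi_X .
\]
The same formulas hold almost surely under $\tM(i)$: the first because
$\tilde g(\ep_A)=g(\ep_A)$ almost surely, the second by
Assumption~\ref{ass:g}. Thus,
\begin{equation}\label{eq:samelaw}
(X,\xi_Y)\text{ has the same law under }M(i)\text{ and }\tM(i),
\text{ for all }i\in\II .
\end{equation}
We may assume $D<\infty$. Put $\rho(u):=\norm{Y-u(X)}_{M,\II}$ and
$\tilde\rho(u):=\norm{Y-u(X)}_{\tM,\II}$. By \eqref{eq:samelaw} and the
triangle inequality, $\tilde\rho\le\rho+D$ and $\rho\le\tilde\rho+D$. Their
infima $m$ and $\tilde m$ over $\FF$ lie in $[0,\sigma]$ and differ by at most
$D$, so $m^2-\tilde m^2\le2\sigma D$. Since
$\rho(f^*)^2\le m^2+\ep\le(\sigma+\sqrt\ep)^2$, we get
\[
\EE_{\tM}(f^*)\le(\rho(f^*)+D)^2-\tilde m^2
\le\ep+2\sigma D+2D(\sigma+\sqrt\ep)+D^2=(\sqrt\ep+D)^2+4\sigma D .
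\]

Finally, Assumption~\ref{ass:f} together with either
Assumption~\ref{ass:extra} or the support inclusion gives $D=0$ for all
$\tM\sim M$. Generalization follows, since for each $\ep>0$ an $f^*$ with
$\EE_M(f^*)\le\ep$ exists. In case~(ii), \eqref{eq:samelaw} shows that
$\supp^{\tM}_\II(X)=\supp^M_\II(X)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

\begin{proof}
\textbf{Step 1: the path is bounded.}
Abbreviate $B=B(X)$ and $C=C(A)$. By the law of large numbers, (B2) and
$\delta\B{M}/n\to0$, the matrix
$\B{W}:=n(\B{C}^\top\B{C}+\delta\B{M})^{-1}$ converges in probability to
$\E_M[CC^\top]^{-1}$, and
\[
\frac{(\B{P}\B{B})^\top\B{P}\B{B}}{n}
=\frac{\B{B}^\top\B{C}}{n}\,\B{W}\,\frac{\B{C}^\top\B{C}}{n}\,\B{W}\,
\frac{\B{C}^\top\B{B}}{n}
\;\overset{P}{\longrightarrow}\;
\E_M[BC^\top]\,\E_M[CC^\top]^{-1}\,\E_M[CB^\top].
\]
The limit is positive definite by (B2). Also,
$\norm{\B{Y}}^2/n\to\E_M[Y^2]<\infty$ in probability. Hence there are
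constants $c,s>0$ such that the event $\Omega_n$ on which
\[
\B{C}^\top\B{C}\text{ is invertible},\qquad
\norm{\B{Y}}\le s\sqrt n,\qquad
\norm{\B{P}\B{B}\theta}\ge c\sqrt n\,\norm{\theta}
\text{ for all }\theta\in\R^k
\]
has probability tending to one. We work on $\Omega_n$. There, $\B{B}$ is
injective, so $\ell_\lambda$ is a quadratic with positive definite Hessian
whose coefficients are affine in $\lambda$. Its minimizer is therefore unique
and continuous in $\lambda\in[0,\infty)$. Moreover,
$0\preceq\B{P}\preceq\B{C}(\B{C}^\top\B{C})^{-1}\B{C}^\top\preceq\B{I}$, so
$\norm{\B{P}v}\le\norm{v}$ for all $v\in\R^n$. For every $\lambda\ge0$, this
yields
\[
(1+\lambda)\norm{\B{P}(\B{Y}-\B{B}\hat\theta_\lambda)}^2
\le\ell_\lambda(\hat\theta_\lambda)\le\ell_\lambda(0)
\le(1+\lambda)\norm{\B{Y}}^2 ,
\]
and consequently
\[
c\sqrt n\,\norm{\hat\theta_\lambda}\le\norm{\B{P}\B{B}\hat\theta_\lambda}
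\le\norm{\B{P}\B{Y}}+\norm{\B{P}(\B{Y}-\B{B}\hat\theta_\lambda)}
\le2\norm{\B{Y}}\le2s\sqrt n .
\]
That is, $\norm{\hat\theta_\lambda}\le2s/c$ for all $\lambda\ge0$.

\medskip\noindent
\textbf{Step 2: the test locates the estimate.}
Fix $t>0$. The set
\[
S:=\{\theta\in\R^k:\norm{\theta}\le2s/c,\ \norm{\theta-\theta^0}\ge t\}
\]
is deterministic and compact, and it does not contain $\theta^0$. By (C1) and
(C2), with probability tending to one, $\Omega_n$ occurs, no point of $S$ is
accepted, and $\lambda_n^\star<\infty$. On this event, Step~1 shows that every
accepted $\hat\theta_\lambda$ satisfies
$\norm{\hat\theta_\lambda-\theta^0}<t$. The infimum $\lambda_n^\star$ is a
limit of such values of $\lambda$, so continuity of the path gives
$\norm{\hat\theta_{\lambda_n^\star}-\theta^0}\le t$. Thus
$\hat\theta_{\lambda_n^\star}\to\theta^0$ in probability.

\medskip\noindent
\textbf{Step 3: the risk converges.}
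Let $\tM\sim M$ have causal function $f_{\tilde\theta}$. In both models,
$X\in(a,b)$ almost surely, and $\xi_Y$ is centered and independent of $A$.
Since $\P_{\tM}=\P_M$, both $\tilde\theta$ and $\theta^0$ solve
$\E_M[CB^\top]\theta=\E_M[CY]$, so $\tilde\theta=\theta^0$ by (B2). By
\eqref{eq:growth}, (B1) and Step~2,
\[
\Delta_n:=\norm{\hat f_n(X)-f_{\tilde\theta}(X)}_{\tM,\II}
\le L\big(1+\norm{X}_{\tM,\II}\big)\norm{\hat\theta_{\lambda_n^\star}-\theta^0}
\overset{P}{\longrightarrow}0 .
\]
Proposition~\ref{prop:risk}, applied to $\tM$, now gives
$0\le\EE_{\tM}(\hat f_n)\le\Delta_n^2+2\sigma_{\tM}\Delta_n\to0$ in
probability, which is the claim.
\end{proof}

\end{document}
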